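# LLoss at Long Horizons: Sharp Limits on the Gain from Non-Quadratic Losses in Linear TD Learning with Logistic Bellman Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Lv and Zhou (2023) argue that the Bellman error is nearly Logistic when the discount factor $\gamma$ is close to one, and they replace the squared loss by the Logistic likelihood loss (LLoss). We determine how much any such replacement can gain when their error model is exactly right. The setting is on-policy linear temporal-difference (TD) learning with independent samples, a realizable value function and Logistic noise. We allow every fixed loss whose derivative has at most linear growth. LLoss improves asymptotic efficiency by the factor $\pi^2/9$, but no loss that converges reliably retains a constant gain as $\gamma\to1$. If convergence is required on every problem from every initialization, the best factor is
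$$1+\frac{2\sqrt{1-\gamma^2}}{\lambda}\Big(\log\log\frac1{1-\gamma}+O(1)\Big),$$
where $\lambda=0.6627\ldots$ is the Laplace limit. If it is required only for initial errors up to a fixed multiple of the noise scale, the best factor is $1+\Theta\big(1/\log^2\frac1{1-\gamma}\big)$. Explicit convex losses attain both rates. LLoss itself is reliable up to initial errors of $(1+o(1))(45\sqrt3)^{1/2}(1-\gamma^2)^{1/4}$ noise scales, and no further.

## 1 Introduction

Value-based reinforcement learning (RL) fits a value function by applying a loss to the Bellman error. The squared loss (MSELoss) is the usual choice, and with on-policy data and linear features it converges for every discount factor (Tsitsiklis and Van Roy, 1997). Several recent methods choose the loss from a model of the error distribution instead. Garg et al. (2023) use a Gumbel model. Lv and Zhou (2023) derive an approximate Logistic law for $\gamma$ near one and train with its negative log-likelihood, LLoss.

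In regression this is the right recipe: the score of the noise is the most efficient nonlinearity for stochastic approximation (Polyak and Tsypkin, 1980). TD updates are not gradients, however, so changing the loss can also change whether they converge. Mihatsch and Neuneier (2002) study a piecewise linear transformation of the TD error, and Asadi et al. (2023) give sufficient conditions for convergence beyond the squared loss. Patterson et al. (2023) note that the effect of error clipping on TD is not understood, and develop saddle-point methods instead. Rowland et al. (2023) show statistical benefits of quantile updates in the tabular case. Van der Vaart et al. (2025) report that likelihoods fitted to observed TD errors can hurt performance. We know of no earlier bound on the efficiency of convergent TD losses under Logistic noise other than the information bound $\pi^2/9$.

This paper asks: *if the Bellman error is exactly Logistic, how far can a loss improve on MSELoss and still converge?* For on-policy linear TD and $\gamma\to1$, our contributions are the following.

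- We give a necessary condition and a sufficient condition for convergence. Both compare the averaged update at just two error sizes, and they agree to first order for nearly linear updates.
- We find the best efficiency under unrestricted initialization, including the leading constant and an iterated logarithm (Theorem 1).
- We find its order when the initial error is bounded. The losses attaining this order interpolate between LLoss and MSELoss (Theorem 2).
- We find the largest initial error that LLoss tolerates. This is also a limit on reward scaling (Theorem 3).

Section 2 fixes the model and Section 3 gives the two conditions. Sections 4–6 state the three theorems, and Section 7 discusses their scope. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Concepts and Notations

We measure rewards in units of the Logistic scale $\sigma$. Throughout, $\xi\sim\mathrm{Logistic}(0,1)$, $\|\psi\|^2=\mathbb E\psi(\xi)^2$, and
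$$v=\mathbb E\xi^2=\frac{\pi^2}3,\qquad \eta=\sqrt{1-\gamma^2},\qquad \lambda=\max_{y>0}\frac{y}{\cosh y}.$$
A *problem* with discount $\gamma\in(0,1)$ is an instance of the next two assumptions.

**Assumption 1.** The states form a finite irreducible Markov chain $P$ with stationary law $\mu$. Transitions $(s,s')$ are drawn independently with probability $\mu(s)P(s,s')$.

**Assumption 2.** The features $\phi(s)$ span $\mathbb R^d$. For some $\theta^*\in\mathbb R^d$, the reward is $R=\theta^*\cdot(\phi(s)-\gamma\phi(s'))+\xi$, with fresh independent noise $\xi$ in each sample.

The true value function is then $\theta^*\cdot\phi$. For a parameter $\theta$, put
$$V=(\theta-\theta^*)\cdot\phi(s),\qquad V'=(\theta-\theta^*)\cdot\phi(s'),\qquad W=V-\gamma V'.$$
The Bellman error is $\delta=R+\gamma\theta\cdot\phi(s')-\theta\cdot\phi(s)=\xi-W$. On each transition it is exactly Logistic, and at $\theta^*$ it is centered. This is the model from which LLoss is derived, taken literally.

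A loss with derivative $\psi$ gives the update
$$\theta_{t+1}=\theta_t+\alpha_t\,\psi(\delta_t)\,\phi(s_t).\tag{1}$$
The steps are deterministic and positive, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. We identify a loss with $\psi$. MSELoss is $\psi(x)=x$, and LLoss is $\psi(x)=\tanh(x/2)$. Define
$$B(u)=\mathbb E\,\psi(\xi+u),\qquad k(u)=B(u)/u,\qquad k(0)=B'(0).$$

**Assumption 3.** The function $\psi$ is Borel, $|\psi(x)|\le C(1+|x|)$ for some $C$, $B(0)=0$ and $B'(0)>0$.

We do not assume that $\psi$ is odd, monotone or continuous.

### 2.2 Objectives: Efficiency and Reliability

Let $A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$ and $\Sigma=\mathbb E[\phi(s)\phi(s)^\top]$. At $\theta^*$, the mean update has Jacobian $-k(0)A$ and the noise has covariance $\|\psi\|^2\Sigma$. The usual asymptotic covariance of averaged iterates (Polyak and Juditsky, 1992) is therefore $\|\psi\|^2k(0)^{-2}A^{-1}\Sigma A^{-\top}$. The loss enters only through a scalar, which motivates the following definition.

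**Definition 1 (Efficiency).** The efficiency of $\psi$ relative to MSELoss is
$$\mathrm{Eff}(\psi)=v\,k(0)^2/\|\psi\|^2 .$$

We measure the initial error by
$$\ell(\theta_0)=|\theta_0-\theta^*|\max_{P(s,s')>0}|\phi(s)-\gamma\phi(s')| .$$
With one feature and $\theta_0=0$, this is the largest absolute mean reward of a transition.

**Definition 2 (Reliability).** Let $0<L\le\infty$. A loss is *$(\gamma,L)$-reliable* if, for every problem with discount $\gamma$ and every $\theta_0$ with $\ell(\theta_0)<L$,
$$\mathbb P(\theta_t\to\theta^*)\to1\quad\text{as}\quad\textstyle\sum_t\alpha_t^2\to0 .$$
We write $G(\gamma,L)$ for the supremum of $\mathrm{Eff}(\psi)$ over reliable losses satisfying Assumption 3.

The loss may depend on $\gamma$ and $L$, but not on the problem or the iteration. Reliability is a weak requirement, since the steps may be made as small as the problem needs.

### 2.3 Logistic Distribution

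The density of $\xi$ is $f(x)=1/(4\cosh^2(x/2))$, and its characteristic function is $\hat f(\omega)=\pi\omega/\sinh\pi\omega$. The variable $z=\tanh(\xi/2)$ is uniform on $(-1,1)$. With $a=\tanh(u/2)$, the addition formula for $\cosh$ gives $f(\xi-u)/f(\xi)=(1-a^2)(1-az)^{-2}$. Hence, for any $\psi$ of linear growth,
$$B(u)=(1-a^2)\,\mathbb E\frac{\psi(\xi)}{(1-az)^2}=(1-a^2)\sum_{j\ge0}(j+1)a^j\,\mathbb E[\psi(\xi)z^j].\tag{2}$$
In particular $k(0)=\mathbb E[\psi(\xi)z]$. Cauchy–Schwarz gives $\mathrm{Eff}(\psi)\le v\,\mathbb Ez^2=\pi^2/9$, with equality for LLoss. MSELoss is always reliable, by Lemma 3 below, so
$$1\le G(\gamma,L)\le\pi^2/9 .$$

## 3 Characterization of Reliable Losses

We first reduce reliability to a deterministic inequality. An odd function $B$ satisfies the *cycle condition below $L$* if, for every $n$,
$$\sum_{i\in\mathbb Z/n}V_i\,B(W_i)\ge0\quad\text{whenever } W_i=V_i-\gamma V_{i+1}\text{ and }\max_i|W_i|<L .$$

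**Lemma 1.** Let $\psi$ satisfy Assumption 3.

(a) Suppose the odd part of $B$ violates the cycle condition below $L$. Then there is a problem on a deterministic cycle, with one feature, $\theta_0=0$ and $\ell(\theta_0)<L$, for which $\mathbb P(\theta_t\to\theta^*)\le C\sum\alpha_t^2$. The constant $C$ does not depend on the steps.

(b) Suppose $\psi$ is odd and, in every problem, $\mathbb E[VB(W)]\ge c\,\mathbb EV^2$ whenever $|W|<L$ almost surely, for some $c>0$. Then $\psi$ is $(\gamma,L)$-reliable. If $L=\infty$, then (1) converges to $\theta^*$ almost surely for every admissible step sequence.

All our impossibility results go through part (a). They therefore apply to Q-learning with a single action and injective deterministic transitions.

**Lemma 2 (Necessary condition).** There are absolute constants $\eta_0,C>0$ with the following property. Let $\eta\le\eta_0$, and let an odd $B$ satisfy the cycle condition below $L$. For $p,q\in(0,L)$ with $1/16\le p/q\le16$,
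$$|k(p)-k(q)|\le(1+C\eta)\,\eta\;\frac{k(p)+k(q)}2\;\frac{p+q}{\sqrt{pq}} .\tag{3}$$
If $k$ is positive near $0$, then it is positive on $(0,L)$, and for all $p,q\in(0,L)$,
$$\Big|\log\frac{k(p)}{k(q)}\Big|\le(1+C\eta)\frac\eta\lambda\Big|\log\frac pq\Big|+C\eta .\tag{4}$$

The proof uses long cycles on which $W$ takes only the values $p$ and $-q$, interleaved as evenly as possible. These are the mechanical words of Morse and Hedlund (1940).

**Lemma 3 (Sufficient condition).** Let $\psi$ be odd and satisfy Assumption 3. Suppose that $k\ge k_0>0$ on $(0,L)$ and
$$|k(p)-k(q)|\le\varepsilon\,\frac{p+q}{\sqrt{pq}}\qquad(0<p,q<L).\tag{5}$$
If $0\le\varepsilon<\eta k_0$, then the hypothesis of Lemma 1(b) holds.

The proof uses the integral of a monotone function as a Lyapunov function, as in the Lur'e–Popov theory of absolute stability. Conditions (3) and (5) agree to first order when $k$ is nearly constant. They do not force $k$ to stay in a narrow interval, since it may drift by about $\eta/\lambda$ per unit of $\log u$. The same mild nonlinearity of $u\log|u|$ underlies the construction of Kalton and Peck (1979).

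## 4 The Efficiency Limit with Unrestricted Initialization

Let $\nu$ be the probability measure on $(0,\infty)$ with density $\frac6{\pi^2}\frac u{e^u-1}$.

**Lemma 4.** If $\psi$ is odd and has linear growth, then $\mathbb E[\xi\psi(\xi)]=v\int k\,d\nu$.

This is the Logistic case of a covariance identity for infinitely divisible laws (Houdré et al., 1998), and we include a direct proof. Combined with Cauchy–Schwarz, it shows that a loss can beat MSELoss only if $k(0)$ exceeds the average of $k$ over errors of ordinary size.

**Theorem 1.** Under Assumptions 1–3, as $\gamma\to1$,
$$G(\gamma,\infty)=1+\frac{2\eta}\lambda\Big(\log\log\frac1{1-\gamma}+O(1)\Big).$$
The lower bound is attained by a smooth, strongly convex loss. For this loss, (1) converges almost surely on every problem, from every $\theta_0$, with every admissible step sequence.

Two logarithms combine in this rate. Reliability lets $k$ rise only logarithmically as $u$ decreases. Averaging over Logistic noise damps the frequency $\omega$ by about $e^{-\pi\omega}$, so at acceptable variance the rise must stop at $u\asymp1/\log(1/\eta)$.

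## 5 The Efficiency Limit with Bounded Initial Error

One might hope that a constant gain survives if the initial error is bounded. It does not, although the decay is much slower. Let $P_n$ denote the Legendre polynomials. For even $m\ge2$, define the *Legendre loss*
$$\psi_m(x)=\sum_{n<m,\ n\text{ odd}}\frac{2(2n+1)}{n(n+1)}\,P_n\big(\tanh(x/2)\big).$$

**Lemma 5.** The variable $\psi_m(\xi)$ is the orthogonal projection of $\xi$ onto polynomials in $z$ of degree at most $m$. Moreover,
$$\psi_m'(x)=1-P_m(\tanh(x/2))\ge0,\qquad \mathrm{Eff}(\psi_m)=\frac v{v-\tau_m},$$
where $\tau_m=\mathbb E(\xi-\psi_m(\xi))^2\asymp m^{-2}$.

The inner products $\mathbb E[\xi P_n(z)]$ behind these coefficients are the L-moments of the Logistic law (Hosking, 1990).

**Example 1.** The first member, $\psi_2(x)=3\tanh(x/2)$, is LLoss up to a constant factor and has efficiency $1.097$. The next, $\psi_4(x)=\frac54\tanh(x/2)+\frac{35}{12}\tanh^3(x/2)$, has efficiency $1.030$. As $m\to\infty$, the family tends to MSELoss.

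**Theorem 2.** Under Assumptions 1–3, fix $0<L<\infty$. There are $c_L,C_L>0$ such that, for all $\gamma$ sufficiently close to one,
$$1+\frac{c_L}{\log^2\frac1{1-\gamma}}\le G(\gamma,L)\le1+\frac{C_L}{\log^2\frac1{1-\gamma}} .$$
The lower bound is attained by a Legendre loss with $m\asymp_L\log\frac1{1-\gamma}$.

## 6 The Reward Scaling Limit of LLoss

Lv and Zhou observe that LLoss agrees with MSELoss to leading order for small errors. The next theorem says how small the errors must be for LLoss to inherit convergence. Let $L_*(\gamma)$ be the supremum of those $L$ for which LLoss is $(\gamma,L)$-reliable.

**Theorem 3.** Under Assumptions 1–2, as $\gamma\to1$,
$$L_*(\gamma)=(45\sqrt3)^{1/2}\,(1-\gamma^2)^{1/4}\,(1+O(\eta)).$$

**Remark 1.** Take one feature and $\theta_0=0$, and multiply the mean rewards by a factor $\varphi$ while holding the noise scale $\sigma$ fixed. Then $\ell(\theta_0)=\varphi r_{\max}/\sigma$, where $r_{\max}$ is the largest absolute mean reward before scaling. The largest factor that is safe for all such problems is asymptotic to $(45\sqrt3)^{1/2}(1-\gamma^2)^{1/4}\sigma/r_{\max}$. The scaling limit in Lv and Zhou concerns the mean of the Bellman error, whereas this one concerns convergence.

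## 7 Conclusion and Future Direction

The Logistic approximation of Lv and Zhou is derived for $\gamma$ near one. In that regime, even if the approximation is exact, every reliable loss for on-policy linear TD has efficiency tending to that of MSELoss. Theorems 1 and 2 give the sharp rates.

The results are asymptotic, and we have not computed numerical bounds at a value such as $\gamma=0.99$. They are worst-case statements about update (1) with a fixed loss. They do not contradict improvements on particular benchmarks, and they do not cover saddle-point methods or procedures that change the loss during training. The leading constant in Theorem 2, and the corresponding limits for multi-step updates, remain open.

## Appendix A: Proofs for Lemmas and Theorems

Constants may change from line to line. In A.1 they may depend on the problem, $\theta_0$ and $\psi$, but not on the steps. Elsewhere they are absolute unless they carry the subscript $L$.

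### A.1 Proof for Lemma 1

Put $e_t=\theta_t-\theta^*$ and $Z_t=\psi(\delta_t)\phi(s_t)$, and let $\mathbb E_t$ denote expectation given the past. Then $\mathbb E_tZ_t=\mathbb E[\phi(s)B(-W)]$, evaluated at $\theta_t$, and $\mathbb E_t|Z_t|^2\le C(1+|e_t|^2)$.

**(a)** A violating sequence satisfies $\sum V_iB(-W_i)+\sum(-V_i)B(W_i)>0$. After possibly changing its sign, we have $\sum V_iB(-W_i)>0$.

Take the cycle $i\to i+1$ on $\mathbb Z/n$, with $\phi(i)=V_i$, $\theta^*=-1$ and $\theta_0=0$. Then $e_0=1$ and $\ell(\theta_0)=\max|W_i|<L$. The mean update $g(e)=\frac1n\sum V_iB(-eW_i)$ is continuous, so it is positive on $[b,1]$ for some $b\in(0,1)$.

Choose a nonincreasing $C^2$ function $\chi$ equal to $1$ on $(-\infty,b]$ and to $0$ on $[1,\infty)$. Then $\chi'g\le0$ everywhere. For $b<e_t\le2$, Taylor's formula gives
$$\mathbb E_t\chi(e_{t+1})\le\chi(e_t)+C\alpha_t^2 .$$
For $e_t>2$ the same bound holds, because Chebyshev's inequality bounds the conditional probability of $e_{t+1}<1$ by $C\alpha_t^2(1+e_t^2)/(e_t-1)^2$.

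Stop at the first time that $e_t\le b$. Since $\chi(e_0)=0$, this time is finite with probability at most $C\sum\alpha_t^2$. Convergence to $\theta^*$ requires it to be finite.

**(b)** Choose a radius $\rho>|e_0|$ such that $|W|<L$ whenever $|e|\le\rho$. On this ball, $\mathbb E_t[e_t\cdot Z_t]=-\mathbb E[VB(W)]\le-c'|e_t|^2$ with $c'>0$, because $\Sigma$ is positive definite. Let $T$ be the exit time from the ball. Expanding the square gives
$$|e_{t\wedge T}|^2\le|e_0|^2+M_t+\sum_{j<T}\alpha_j^2|Z_j|^2 ,$$
where $M$ is a centered martingale with $\sup_t\mathbb EM_t^2\le C\sum\alpha_t^2$. The last sum has mean at most $C\sum\alpha_t^2$. By the inequalities of Doob and Markov, $\mathbb P(T<\infty)\le C\sum\alpha_t^2$.

We use the theorem of Robbins and Siegmund (1971). It states that if $X_t,Y_t\ge0$ are adapted and $\mathbb E_tX_{t+1}\le(1+c_t)X_t-Y_t+c_t$ with $c_t\ge0$ summable, then almost surely $X_t$ converges and $\sum Y_t<\infty$.

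Apply it with $X_t=|e_{t\wedge T}|^2$, $Y_t=2c'\alpha_t|e_t|^2\mathbf 1_{t<T}$ and $c_t=C\alpha_t^2$. As $\sum\alpha_t=\infty$, we get $e_t\to0$ on $\{T=\infty\}$. If $L=\infty$, the theorem applies without stopping. ∎

### A.2 Proof for Lemma 2

The constant sequence $V_i=p/(1-\gamma)$ shows that $k(p)\ge0$ on $(0,L)$.

Put $r=\sqrt{pq}$, so that $p\asymp q\asymp r$. For rational $\rho\in(0,1)$, define the periodic sequences
$$W_i=-q+(p+q)\big(\lfloor(i+1)\rho\rfloor-\lfloor i\rho\rfloor\big)\in\{p,-q\},\qquad V_i=\sum_{j\ge0}\gamma^jW_{i+j}.$$
Then $V_i-\gamma V_{i+1}=W_i$. Write $\langle\cdot\rangle$ for the average over a period, and let $w=\langle W\rangle=-q+(p+q)\rho$.

Every sum of consecutive terms $W_i-w$ has absolute value at most $p+q$. Summation by parts gives
$$|V_i-w/(1-\gamma)|\le p+q .$$
Fix a sign $\varsigma$, and choose $\rho$ so that $|w/(1-\gamma)-\varsigma r/\eta|\le r$. Since $1-\gamma\le\eta^2$, this requires only $w=O(\eta r)$, which is possible for small $\eta$. Thus $V_i=\varsigma(r/\eta)(1+O(\eta))$ uniformly in $i$.

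On $\{p,-q\}$ we have $W^2=pq+(p-q)W$ and $|W|=(2pq+(p-q)W)/(p+q)$. Averaging $(V_i-W_i)^2=\gamma^2V_{i+1}^2$ gives $2\langle VW\rangle=\eta^2\langle V^2\rangle+\langle W^2\rangle$. Therefore
$$\langle VW\rangle=r^2(1+O(\eta)),\qquad\langle V|W|\rangle=\frac{2\varsigma r^3}{\eta(p+q)}(1+O(\eta)).$$
On the same two values,
$$2B(W)=(k(p)+k(q))\,W+(k(p)-k(q))\,|W| .$$
Take $\varsigma$ opposite to the sign of $k(p)-k(q)$. The inequality $\langle VB(W)\rangle\ge0$ now gives (3).

Write $p/q=e^{2y}$, so that $(p+q)/\sqrt{pq}=2\cosh y$. For small $\eta$, (3) implies $|k(p)-k(q)|\le\frac12(k(p)+k(q))$, so positivity propagates from near $0$ to all of $(0,L)$. It also gives
$$\Big|\log\frac{k(p)}{k(q)}\Big|=2\operatorname{artanh}\frac{|k(p)-k(q)|}{k(p)+k(q)}\le2(1+C\eta)\,\eta\cosh y .$$
The maximizer $y_*$ of $y/\cosh y$ solves $y\tanh y=1$, so $e^{2y_*}<16$ and $\cosh y_*=y_*/\lambda$. A step of ratio $e^{2y_*}$ thus changes $\log k$ by at most $(1+C\eta)(\eta/\lambda)\,2y_*$. Join arbitrary $p$ and $q$ by such steps and one shorter step, which costs $O(\eta)$. This proves (4). ∎

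### A.3 Proof for Lemma 3

For $x\ge0$, define
$$M(x)=\inf_{0<q<L}\Big[x\,k(q)+\frac\varepsilon{2\eta}\Big(q+\frac{\eta^2x^2}q\Big)\Big].$$
Then $M(0)=0$ and $M(x)-k_0x$ is nondecreasing. By (5) and the AM–GM inequality,
$$x\,|k(p)-k(q)|\le\frac\varepsilon{2\eta}(p+q)\Big(1+\frac{\eta^2x^2}{pq}\Big).$$
This bounds the infimum from below, and the choice $q=p$ bounds it from above. Hence, for every $p\in(0,L)$,
$$|x\,k(p)-M(x)|\le\frac\varepsilon{2\eta}\Big(p+\frac{\eta^2x^2}p\Big).$$
Extend $M$ to an odd function. Taking $x=|V|$ and $p=|W|$, and multiplying by $|W|$, gives
$$|VB(W)-M(V)W|\le\frac\varepsilon{2\eta}(W^2+\eta^2V^2).\tag{6}$$
This also holds trivially when $W=0$.

Let $\Phi(x)=\int_0^xM$. The function $\Phi(x)-k_0x^2/2$ is convex and even, so
$$\Phi(\gamma V')\ge\Phi(V)-M(V)W+\tfrac{k_0}2W^2,\qquad\Phi(V')-\Phi(\gamma V')\ge\tfrac{k_0}2\eta^2V'^2 .$$
By stationarity, $V$ and $V'$ have the same law. Taking expectations gives $\mathbb E[M(V)W]\ge\frac{k_0}2\mathbb E[W^2+\eta^2V^2]$. With (6),
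$$\mathbb E[VB(W)]\ge\tfrac12\big(k_0-\varepsilon/\eta\big)\,\mathbb E[W^2+\eta^2V^2].\qquad∎$$

### A.4 Proof for Lemma 4

We claim that
$$xf(x)=\int_0^\infty\frac{f(x-u)-f(x+u)}{e^u-1}\,du .$$
The integral converges absolutely in $L^1((1+|x|)\,dx)$, since the numerator has norm at most $Cu(1+u)$ there.

The classical formula $2\int_0^\infty\frac{\sin\omega u}{e^u-1}\,du=\pi\coth\pi\omega-1/\omega$ shows that the right side has Fourier transform
$$i\hat f(\omega)(\pi\coth\pi\omega-1/\omega)=-i\hat f'(\omega).$$
This is the transform of $xf(x)$, which proves the claim. Integrating against $\psi$ gives $\mathbb E[\xi\psi(\xi)]=2\int_0^\infty\frac{B(u)}{e^u-1}\,du=v\int k\,d\nu$. ∎

### A.5 Proof for Theorem 1

**Normalization.** This step is also used in A.7. Let $\psi$ be $(\gamma,L)$-reliable. To bound its efficiency from above, we may assume $\mathrm{Eff}(\psi)\ge1$.

Replace $\psi$ by its odd part. Since $f$ is even, this replaces $B$ by its odd part, preserves $k(0)$, and does not increase $\|\psi\|$. By Lemma 1(a), the cycle condition holds. Rescale so that $k(0)=1$. Then
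$$\|\psi\|^2\le v,\qquad\mathrm{Eff}(\psi)=v/\|\psi\|^2,$$
and (4) holds on $(0,L)$.

For complex $|u|\le3/2$ we have $|\tanh(u/2)|\le\tan(3/4)<1$. By (2), $B$ is analytic on this disc and bounded by an absolute constant. Since $B(0)=0$, the same is true of the even function $k$.

**Upper bound.** Let $L=\infty$ and $N=\lceil3\log(1/\eta)\rceil$. We first show that
$$k(1/N)=1+O(\eta).\tag{7}$$

Let $Q$ be the Taylor polynomial of $k$ of degree $N$. Then $Q(0)=1$, and Cauchy's estimates give $|k-Q|\le C(2/3)^N\le C\eta$ on $[-1,1]$. Since $k$ is bounded there, (4) gives
$$|k(u)-k(1/N)|\le C\eta\big(1+\big|\log(N|u|)\big|\big)\qquad(0<|u|\le1).$$
The function $T(\vartheta)=Q(\sin\vartheta)-k(1/N)$ is a trigonometric polynomial of degree at most $N$. It therefore obeys the same bound, with $u=\sin\vartheta$.

Let $F_N(\vartheta)=\frac{\sin^2(N\vartheta/2)}{N\sin^2(\vartheta/2)}$ be the Fejér kernel. The de la Vallée Poussin kernel $J=2F_{2N}-F_N$ has Fourier coefficient $1$ at all frequencies of modulus at most $N$. It satisfies $|J(\vartheta)|\le CN/(1+N^2\vartheta^2)$ on $[-\pi,\pi]$. Thus
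$$|T(0)|=\Big|\frac1{2\pi}\int_{-\pi}^\pi JT\Big|\le C\eta\int_{-\pi}^\pi\frac{N\big(1+\big|\log(N|\sin\vartheta|)\big|\big)}{1+N^2\vartheta^2}\,d\vartheta .$$
The part $|\vartheta|\le\pi/2$ of the last integral is $O(1)$, by the substitution $y=N\vartheta$. The rest is $O((1+\log N)/N)$. This proves (7).

Apply (4) first between $1/N$ and $1$, and then between $1$ and $u$. For all $u>0$,
$$\log k(u)\ge-\frac\eta\lambda\log N-C\eta(1+|\log u|).$$
Since $\int|\log u|\,d\nu<\infty$, Jensen's inequality gives $\int k\,d\nu\ge\exp(-\frac\eta\lambda\log N-C\eta)$. By Lemma 4 and Cauchy–Schwarz, $\|\psi\|^2\ge v(\int k\,d\nu)^2$. Hence
$$\mathrm{Eff}(\psi)\le\exp\Big(\frac{2\eta}\lambda\log N+C\eta\Big)=1+\frac{2\eta}\lambda\log N+O(\eta).$$
Finally, $\log N=\log\log\frac1{1-\gamma}+O(1)$.

**Lower bound.** Now put $\varepsilon=\eta(1-\eta)/\lambda$ and $N=\frac1{4\pi}\log(1/\varepsilon)$, which exceeds $1$ for small $\eta$. Define
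$$H(x)=\frac12\int_1^N\frac1{y^3}\int_0^{2y}\frac{\sin\omega x}{\hat f(\omega)}\,d\omega\,dy,\qquad\psi(x)=x+\varepsilon H(x).$$
For $0\le\omega\le2N$, both $1/\hat f(\omega)$ and $\omega/\hat f(\omega)$ are at most $e^{2\pi N}=\varepsilon^{-1/2}$. Hence $|H|,|H'|\le\varepsilon^{-1/2}$. So $\psi$ is smooth and odd with $|\psi'-1|\le\sqrt\varepsilon$, and the loss is strongly convex.

Let $S(x)=(\sin x/x)^2$. Since $\mathbb E\sin\omega(\xi+u)=\hat f(\omega)\sin\omega u$, integration in $\omega$ gives
$$k(u)=1+\varepsilon\kappa(u),\qquad\kappa(u)=\int_1^NS(yu)\,\frac{dy}y .$$
We have $\kappa(0)=\log N$, and for $u>0$,
$$0\le\kappa(u)\le\tfrac12+\log_+(1/u),\qquad u\kappa'(u)=S(Nu)-S(u)\in[-1,1].$$
The definition of $\lambda$ gives $|\log(p/q)|\le\lambda(p+q)/\sqrt{pq}$. Thus (5) holds with constant $\lambda\varepsilon<\eta$ and $k_0=1$. Lemmas 3 and 1(b) give almost sure convergence.

By Lemma 4,
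$$\|\psi\|^2=v+2\varepsilon v\int\kappa\,d\nu+\varepsilon^2\|H\|^2=v+O(\varepsilon).$$
Consequently
$$\mathrm{Eff}(\psi)=\frac{(1+\varepsilon\log N)^2}{1+O(\varepsilon)}=1+\frac{2\eta}\lambda\log N+O(\eta),$$
and again $\log N=\log\log\frac1{1-\gamma}+O(1)$. ∎

### A.6 Proof for Lemma 5

We have $\xi=2\operatorname{artanh}z$ and $\mathbb EP_n(z)^2=1/(2n+1)$. For $n\ge1$, Legendre's equation $((1-z^2)P_n')'=-n(n+1)P_n$ and integration by parts give
$$\mathbb E[\xi P_n(z)]=\frac{P_n(1)-P_n(-1)}{n(n+1)} .$$
This equals $2/(n(n+1))$ for odd $n$ and zero for even $n$. Also $\mathbb E\xi=0$. Hence $\psi_m(\xi)$ is the stated projection, and
$$\tau_m=\sum_{n>m,\ n\text{ odd}}\frac{4(2n+1)}{n^2(n+1)^2}\asymp m^{-2}.$$

To differentiate, use $dz/dx=(1-z^2)/2$ and $(2n+1)(1-z^2)P_n'=n(n+1)(P_{n-1}-P_{n+1})$. The sum telescopes to $1-P_m$, which is nonnegative on $[-1,1]$.

Finally, $k(0)=\mathbb E[\psi_m(\xi)z]=\mathbb E[\xi z]=1$ and $\|\psi_m\|^2=v-\tau_m$. ∎

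### A.7 Proof for Theorem 2

Put $a_L=\tanh(L/2)<1$.

**Lower bound.** Apply (2) to the function $x-\psi_m(x)$. By Lemma 5, the terms with $j\le m$ vanish. The remaining expectations are at most $\sqrt v$ in absolute value. Using $|a|\le\min(a_L,|u|/2)$, we see that the function $k$ associated with $\psi_m$ satisfies
$$|k(u)-1|\le\frac{\sqrt v}2\sum_{j>m}(j+1)a_L^{\,j-1}\le C_L\,m\,a_L^m\qquad(0<u<L).$$
Choose an even $m\asymp_L\log(1/\eta)$ for which this is at most $\eta/2$. Then (5) holds with $\varepsilon=\eta/2$ and $k_0=1-\eta/2>1/2$. By Lemmas 3 and 1(b), $\psi_m$ is reliable. By Lemma 5, its efficiency is at least $1+c/m^2$.

**Upper bound.** Normalize $\psi$ as in A.5. Since $k$ is even, analytic and bounded near $0$, we have $k(u)=1+O(\eta)$ for $|u|\le\sqrt\eta$. Apply (4) with $q=\sqrt\eta$. This gives $|k-1|\le C_L\eta\log(1/\eta)$ on $(-L,L)$, and in particular $|B(u)-u|\le C_L\sqrt\eta$ there.

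Let $h(x)=\psi(x)-x$, so that $\|h\|\le2\sqrt v$. Set
$$\Gamma(a)=\mathbb E\frac{h(\xi)}{(1-az)^2}=\sum_{j\ge0}(j+1)a^j\,\mathbb E[h(\xi)z^j].$$
This function is analytic in the unit disc and bounded by $8\sqrt v$ on $|a|\le1/2$. By (2), it equals $(B(u)-u)/(1-a^2)$ for real $a=\tanh(u/2)$. Hence $|\Gamma|\le C_L\sqrt\eta$ on the interval $I=[-b,b]$, where $b=\min(a_L/2,1/8)$.

The harmonic measure of $I$ in $\{|a|<1/2\}\setminus I$ has a positive minimum on the circle $|a|=1/4$, depending only on $L$. The two-constants theorem, that is, the maximum principle for $\log|\Gamma|$, therefore gives $|\Gamma|\le C_L\eta^\beta$ on this circle for some $\beta=\beta(L)>0$. By Cauchy's estimates,
$$|\mathbb E[h(\xi)z^j]|\le C_L4^j\eta^\beta\qquad(j\ge0).$$

The recurrence $(n+1)P_{n+1}=(2n+1)zP_n-nP_{n-1}$ shows that the absolute values of the coefficients of $P_n$ sum to at most $3^n$. Hence $|\mathbb E[h(\xi)P_n(z)]|\le C_L12^n\eta^\beta$. Let $\Pi_m$ be the orthogonal projection onto polynomials in $z$ of degree at most $m$. Then
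$$\|\Pi_mh\|\le C_L(m+1)12^m\eta^\beta\le C_L24^m\eta^\beta .$$
Take the largest even $m$ with $24^m\le\eta^{-\beta/2}$, so that $m\asymp_L\log(1/\eta)$. By Lemma 5,
$$\|\psi\|\ge\|\Pi_m\psi\|\ge\sqrt{v-\tau_m}-C_L\eta^{\beta/2}.$$
Thus $\mathrm{Eff}(\psi)=v/\|\psi\|^2\le1+C_L/m^2$. Since $\log(1/\eta)\asymp\log\frac1{1-\gamma}$, the theorem follows. ∎

### A.8 Proof for Theorem 3

For $\psi(x)=\tanh(x/2)$, formula (2) gives $B(u)=(1-a^2)(\frac23a+\frac45a^3+\cdots)$. Substituting $a=u/2-u^3/24+\cdots$ yields
$$k(u)=\frac13-\frac{u^2}{90}+O(u^4),$$
and $k$ is an analytic function of $u^2$ near $0$. For small $L$ and $0<q<p<L$, it follows that
$$|k(p)-k(q)|\,\frac{\sqrt{pq}}{p+q}=\frac{(p-q)\sqrt{pq}}{90}\,(1+O(L^2)).$$
The supremum of $(p-q)\sqrt{pq}$ is $2L^2/(3\sqrt3)$. It is approached as $p\uparrow L$ with $q=p/3$.

Thus (5) holds with
$$\varepsilon=\frac{L^2}{135\sqrt3}(1+O(L^2)),\qquad k_0=\frac13-O(L^2).$$
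For a sufficiently large absolute constant $C$ and small $\eta$, Lemmas 3 and 1(b) show that LLoss is reliable when $L^2=45\sqrt3\,\eta\,(1-C\eta)$.

When $L^2=45\sqrt3\,\eta\,(1+C\eta)$, the pair $(p,p/3)$ with $p$ close to $L$ violates (3). The cycle condition then fails, and Lemma 1(a) shows that LLoss is not reliable.

Reliability for one value of $L$ implies it for all smaller values. Therefore $L_*(\gamma)^2=45\sqrt3\,\eta\,(1+O(\eta))$. ∎
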